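# Short Proofs of the Rate-Recovery Bounds for Markov Sources over Burst Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Etezadi, Khisti and Trott bounded the rate needed to stream a vector source losslessly and with zero delay, when one burst of at most $B$ packets may be erased and decoding must resume $W$ packets later. The source is discrete with finite entropy, i.i.d. in space, and stationary first-order Markov in time. We prove both of their bounds by counting lists of candidate sequences. For the lower bound, any code yields a short list that contains the source trajectory. For the upper bound, the decoder tracks a list for the current frame alone, and the expected number of wrong entries obeys a scalar recursion. The only outside result used is the weak law of large numbers. We also give a short proof of the same authors' exact rate formula for i.i.d. Gaussian sources with sliding window recovery and non-decreasing distortions. It uses Gaussian successive refinement, as theirs does, but replaces the binning stage by an explicit XOR code.

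## I. Introduction

A streaming encoder saves rate by describing each frame relative to the one before it. A lost packet then deprives the receiver of its reference, and extra rate is needed to bring it back into step. The sooner this must happen, the more rate it takes.

Etezadi, Khisti and Trott [1] measure this cost by the *rate-recovery function* $R(B,W)$. Their main theorem places it between two expressions, each equal to the predictive coding rate plus a mutual information divided by $W+1$. They derive the lower bound from a chain of entropy inequalities, modelled on a multi-terminal problem and using Fano's inequality twice. They derive the upper bound from joint Slepian-Wolf decoding of $W+1$ frames.

In this paper we prove that theorem, under the same hypotheses, from one elementary fact: conditional entropy is the exponent of the shortest list that is likely to contain the source. The lower bound becomes a product of two list sizes. The upper bound becomes the observation that a burst inflates the decoder's list once, after which every packet shrinks it by a fixed factor. The proof needs no Fano inequality, no multi-terminal coding theorem and no joint decoding.

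We then give an independent short proof of the second theorem of [1], on i.i.d. Gaussian sources. Both statements are due to [1], and our contribution lies in the proofs. The results of [1] on Gauss-Markov sources, and its converse for symmetric sources, are not treated here.

Section II reviews earlier work, Section III fixes the model, and Section IV states the theorems. The main theorem is proved in Section V and the Gaussian theorem in Section VI. Section VII concludes.

**Notations:** Logarithms are binary. The length-$n$ source vector, or *frame*, at time $i$ is $X_i$, and $s_i$ is one spatial coordinate of it. We write $X_{a:b}$ for $(X_a,\dots,X_b)$, and likewise for other sequences.

## II. Related Works

The bounds also appear in the earlier preprint [2], where the converse is argued on a periodic erasure channel. The version in [1, Sec. V] needs only one burst and is the simplest previous proof that we know. The later paper [3] concerns lossy coding of Gauss-Markov sources.

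We keep two ideas from [1], [2]. The first is to test the same packets against two decoders, one that has suffered a burst and one that has not. The second is to bin each frame at random, following [4], [5]. Our converse also uses a recovered frame as side information for earlier frames. A step of this kind occurs in [1, Remark 3], for symmetric sources and memoryless encoders.

Random binning for streaming without erasures is studied in [6]. Propagating a set of possible states, and cutting it down with each message, is familiar from estimation under rate constraints [7]. The logarithm of our list size behaves like Martinian's *information debt* for streaming erasure codes [8], [9]. Lemma 1 below is the standard asymptotic equipartition argument [10].

In the Gaussian problem, the layering by successive refinement [11], [12] is taken from [1]. Our code for each layer combines two known devices. One is the addition of a delayed symbol to a current one, as in the burst codes of [13]. The other is the staggered intra refresh used in video coding.

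## III. Problem Statement

Let $(s_i)_{i\ge-1}$ be a stationary first-order Markov chain on a finite or countable alphabet $\mathcal S$, with $H(s_0)<\infty$. The frames $X_{-1},\dots,X_{\mathcal L}$ consist of $n$ independent copies of this chain. Both terminals know $X_{-1}$. At each time $i\in[0,\mathcal L]$ the encoder sends a packet $f_i$, which is a function of $X_{-1:i}$ taking at most $2^{nR}$ values.

Fix integers $B\ge1$ and $W\ge0$. (For $B=0$ the proofs apply with empty ranges omitted.) The channel either delivers every packet or erases those in one interval $[j-B',j-1]$, where $1\le B'\le B$. Thus $j$ always denotes the first time after the burst. A time $i$ is *required* unless there is a burst and $j-B'\le i<j+W$. At a required time the decoder must estimate $X_i$ from $X_{-1}$ and the channel outputs up to time $i$.

A rate is feasible if some sequence of codes has $\Pr(\hat X_i\ne X_i)\to0$ as $n\to\infty$, for every erasure pattern and every required time. Let $R_{\mathcal L}(B,W)$ be the infimum of the feasible rates. It is non-decreasing in $\mathcal L$, and the rate-recovery function is $R(B,W)=\lim_{\mathcal L\to\infty}R_{\mathcal L}(B,W)$.

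## IV. Main Results

### A. Lossless Recovery

**Theorem 1** ([1, Theorem 1]). *For every source as in Section III, $R^-(B,W)\le R(B,W)\le R^+(B,W)$, where*

$$
\begin{aligned}
R^+(B,W)&=H(s_1|s_0)+\frac{I(s_B;s_{B+1}|s_0)}{W+1},\\
R^-(B,W)&=H(s_1|s_0)+\frac{I(s_B;s_{B+W+1}|s_0)}{W+1}.
\end{aligned}
$$

*The same bounds hold for $R_{\mathcal L}(B,W)$ whenever $\mathcal L\ge B+W$. The upper bound holds even for memoryless encoders, in which $f_i$ depends only on $X_i$.*

### B. Gaussian Sources with Sliding Window Recovery

Keep the encoder, channel and required times, but let all source symbols be independent $\mathcal N(0,1)$ variables. Fix $\mathbf d=(d_0,\dots,d_K)$ with $0<d_0\le\dots\le d_K\le1$. At a required time $i$, the decoder must reproduce each $X_{i-l}$, $0\le l\le K$, with mean squared error at most $d_l$ per symbol. Frames with negative index are known to it. Define $R(B,W,\mathbf d)$ as before, with this notion of feasibility.

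**Theorem 2** ([1, Theorem 2]). *In this Gaussian model,*

$$
R(B,W,\mathbf d)=\frac12\log\frac1{d_0}+\frac1{W+1}\sum_{m=1}^{\min\{K-W,B\}}\frac12\log\frac1{d_{W+m}}.
$$

## V. Bounds on the Lossless Rate-Recovery Function: Proof of Theorem 1

Throughout this section, $h=H(s_1|s_0)$ and the horizon $\mathcal L\ge B+W$ is fixed.

### A. Connection to List Sizes

**Lemma 1.** *Let $(U,V)$ consist of $n$ independent copies of a discrete pair $(u,v)$ with $H(u|v)<\infty$.*

*(a) For each $\varepsilon>0$ there are sets $T(V)$, determined by $V$ and of size at most $2^{n(H(u|v)+\varepsilon)}$, such that $\Pr(U\in T(V))\to1$.*

*(b) If $r<H(u|v)$, then any sets $\Lambda(V)$ of size at most $2^{nr}$ satisfy $\Pr(U\in\Lambda(V))\to0$.*

*Proof.* By the weak law of large numbers, $-\frac1n\log p(U|V)\to H(u|v)$ in probability. For (a), take the sequences whose conditional probability is at least $2^{-n(H(u|v)+\varepsilon)}$, and take the empty set at values of $V$ of probability zero. For (b), choose $r<r'<H(u|v)$. Then

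$$
\Pr(U\in\Lambda(V))\le\Pr\big(p(U|V)>2^{-nr'}\big)+2^{nr}2^{-nr'}\to0. \qquad\square
$$

### B. Lower Bound

Take a sequence of codes of feasible rate $R$, and put $t=B+W$. The uncertainty of the first $B$ symbols, given $s_{-1}$ and $s_t$, is

$$
\begin{aligned}
\eta:=H(s_{0:B-1}|s_{-1},s_t)&=Bh-I(s_{0:B-1};s_t|s_{-1})\\
&=Bh-I(s_B;s_{B+W+1}|s_0),
\end{aligned}\tag{1}
$$

by the Markov property and stationarity. Fix $\varepsilon>0$, and let $T(X_{-1},X_t)$ be the list for $X_{0:B-1}$ given by Lemma 1(a).

Knowing only $X_{-1}$, generate candidates for the whole trajectory $X_{0:t}$ as follows.

1. Guess the $W+1$ packets $f_{B:t}$. Run the decoder with $[0,B-1]$ erased to obtain $\hat X_t$.
2. Guess $X_{0:B-1}$ from the list $T(X_{-1},\hat X_t)$.
3. Run the encoder on these frames to obtain $f_{0:B-1}$. Then run the decoder on $f_{0:t}$, with no erasures, to obtain the remaining frames $X_{B:t}$.

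Only steps 1 and 2 involve a choice, so there are at most $2^{n((W+1)R+\eta+\varepsilon)}$ candidates. With probability tending to one, $X_{0:B-1}\in T(X_{-1},X_t)$ and both decoder runs are correct on the true packets. In that case the correct guesses generate the true trajectory. Lemma 1(b) therefore forces

$$
(W+1)R+\eta+\varepsilon\ \ge\ H(s_{0:t}|s_{-1})=(B+W+1)h.
$$

Substituting (1) and letting $\varepsilon\to0$ gives $R\ge R^-(B,W)$. $\square$

### C. Upper Bound

Put $\Delta=I(s_B;s_{B+1}|s_0)=H(s_{B+1}|s_0)-h$. Fix $\varepsilon>0$ and $R>R^+(B,W)+\varepsilon$. Let $M=\lfloor2^{nR}\rfloor$ and $\theta=2^{n(h+\varepsilon)}/M$. The choice of $R$ gives

$$
\theta\to0\qquad\text{and}\qquad 2^{n\Delta}\theta^{W+1}\to0. \tag{2}
$$

For $1\le k\le B+1$, let $T_k(y)$ be the list given by Lemma 1(a) for a frame when the frame $k$ steps earlier equals $y$. Since $H(s_k|s_0)=H(s_{B+1}|s_{B+1-k},s_0)\le h+\Delta$, we have

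$$
|T_1(y)|\le\theta M,\qquad |T_k(y)|\le2^{n\Delta}\theta M. \tag{3}
$$

**Encoder.** Draw labels $\phi_i(x)\in\{1,\dots,M\}$ uniformly and independently, for all times $i$ and all $x\in\mathcal S^n$. Send $f_i=\phi_i(X_i)$.

**Decoder.** Start from $L_{-1}=\{X_{-1}\}$, and count $-1$ as a reception time. When $f_i$ arrives and the previous reception time was $i-k$, set

$$
L_i=\Big\{x\in\bigcup_{y\in L_{i-k}}T_k(y)\ :\ \phi_i(x)=f_i\Big\}.
$$

Output the first member of $L_i$ in some fixed order, or a default value if $L_i$ is empty.

**Analysis.** Fix an erasure pattern. With probability tending to one, $X_i\in T_k(X_{i-k})$ for each of the finitely many pairs of consecutive reception times. By induction, $X_i$ then belongs to $L_i$ at every reception time. So it suffices to show that $m_i=E\,|L_i\setminus\{X_i\}|$, the expected number of wrong entries, tends to zero at required times.

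The labels $\phi_i$ are independent of the source and of $L_{i-k}$. Each wrong candidate therefore survives the test at time $i$ with probability $1/M$. By (3),

$$
m_i\le\theta\,(1+m_{i-1})\quad(i\ne j),\qquad\quad m_j\le2^{n\Delta}\theta\,(1+m_{j-B'-1}), \tag{4}
$$

where $i\ge0$ ranges over the reception times.

Take $n$ so large that $\theta\le\frac12$, and hence $\theta(1+2\theta)\le2\theta$. Starting from $m_{-1}=0$, the recursion (4) gives $m_i\le2\theta$ as long as no burst has occurred. After a burst it gives $m_j\le2^{n\Delta+1}\theta$, and then, by induction on $l$,

$$
m_{j+l}\le2\theta+2^{n\Delta+1}\theta^{\,l+1}.
$$

By (2), this tends to zero for every $l\ge W$.

There are finitely many erasure patterns and required times. The sum of their error probabilities, averaged over the labels, thus tends to zero. For each $n$, some fixed labelling does at least as well as the average. Hence $R$ is feasible with a memoryless encoder. Letting $\varepsilon\to0$ and then $\mathcal L\to\infty$ completes the proof of Theorem 1. $\square$

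*Remark 1.* Joint Slepian-Wolf decoding of $W+1$ frames has one rate constraint for each nonempty subset of them. Of these, [1, Sec. V-C] checks the sum-rate constraint. The others also hold, by a further argument: the frames of a proper subset can be revealed one at a time next to a known frame, each at a cost of at most $H(s_1|s_0)=H(s_0|s_1)$. No subsets arise above, because the decoder forgets the path by which a candidate was reached.

*Remark 2.* The recursion (4) restarts once the number of wrong entries is negligible. The same encoder and decoder therefore handle several bursts separated by at least $W+1$ received packets, an extension also noted in [1].

## VI. Independent Gaussian Sources: Proof of Theorem 2

Put $d_l=1$ for $l>K$, and let $r_l=\frac12\log(1/d_l)$. The claimed rate is then

$$
R^*=r_0+\frac1{W+1}\sum_{m=1}^Br_{W+m}.
$$

We use two classical facts about a vector $X$ of $n$ independent $\mathcal N(0,1)$ variables. Both are also used in [1].

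- *Rate-distortion bound* [10]. If a function of $U$ estimates $X$ with mean squared error at most $D$ per symbol, then $I(X;U)\ge\frac n2\log(1/D)$.
- *Successive refinement* [11], [12], in its multi-stage form. Let $0<D_0\le\dots\le D_B\le1$ and $\varepsilon>0$. For all large $n$, the vector $X$ can be encoded into fixed-length bit strings, called layers $0,\dots,B$, with the following property. For each $m$, layers $m,\dots,B$ have total length at most $n(\frac12\log(1/D_m)+\varepsilon)$ and determine a reconstruction with distortion at most $D_m$.

### A. Coding Scheme

Encode every frame into layers, with $D_0=d_0$ and $D_m=d_{W+m}$ for $1\le m\le B$. Let $\ell_k$ be the length of layer $k$, padded to a multiple of $W+1$. Layer $0$ is sent as it is.

For $k\ge1$, let $b_i$ denote layer $k$ of frame $i$, with $b_i=0$ for $i<0$. Cut each $b_i$ into equal slices numbered $0,\dots,W$. For this layer, packet $i$ carries

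$$
b_i\oplus b_{i-k}\qquad\text{and}\qquad\text{slice number } i\bmod(W+1)\text{ of each of } b_{i-k},\dots,b_{i-1}.
$$

The total packet length is

$$
\sum_{k=0}^B\Big(1+\frac k{W+1}\Big)\ell_k=\sum_{k=0}^B\ell_k+\frac1{W+1}\sum_{m=1}^B\sum_{k=m}^B\ell_k\le n\big(R^*+(B+1)\varepsilon\big)+O(1).
$$

Until a burst occurs, the XORs give each $b_i$ on arrival. After a burst, consider the packets $j,\dots,j+W$ and fix a slice number. One of these packets reveals that slice at $k$ consecutive indices in $[j-k,j+W]$, hence at one index in every residue class modulo $k$. The XORs in these packets link all successive members of each residue class within that interval. So the slice is known on the whole interval. This holds for every slice, so $b_{j-k},\dots,b_{j+W}$ are known at time $j+W$. Each later $b_i$ again follows on arrival.

At a required time $i$, the decoder thus has all layers of every frame up to time $i$ whose packet was received. These frames have distortion at most $d_0$, which suffices at every lag. For an erased frame $X_{j-m}$, where $1\le m\le B'$, the decoder has layers $m,\dots,B$ once $i\ge j+W$. They give distortion at most $d_{W+m}$, which suffices because the lag $i-(j-m)$ is at least $W+m$. Letting $\varepsilon\to0$ shows that $R(B,W,\mathbf d)\le R^*$.

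### B. Converse

Let $t=B+W\le\mathcal L$ and $F=f_{B:t}$. By the chain rule and the independence of the frames,

$$
(W+1)nR\ \ge\ I(X_{0:t};F|X_{-1})=\sum_{i=0}^tI(X_i;F,X_{-1:i-1}). \tag{5}
$$

For $i<B$, the decoder with $[0,B-1]$ erased reproduces $X_i$ at time $t$ from $(F,X_{-1})$, within distortion $d_{t-i}$. If $t-i>K$, the zero estimate does so. The $i$th term of (5) is therefore at least $nr_{t-i}$.

For $i\ge B$, the pair $(F,X_{-1:i-1})$ determines $X_{-1}$ and $f_{0:i}$. From these the decoder with no erasures reproduces $X_i$ within distortion $d_0$. The $i$th term is therefore at least $nr_0$.

Summing gives $(W+1)R\ge\sum_{m=1}^Br_{W+m}+(W+1)r_0$, that is, $R\ge R^*$. $\square$

## VII. Conclusions

Both lossless bounds of [1] follow from counting lists. In the lower bound, the packets after a burst, together with a short list for the erased frames, determine the whole trajectory. In the upper bound, a burst multiplies the bound on the decoder's list by $2^{n\Delta}$, and $W+1$ packets remove that factor. In the Gaussian sliding window problem, successive refinement and an XOR code meet a converse that needs a single chain rule. We have not narrowed the gap between $R^-$ and $R^+$ for general sources when $W\ge1$.

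## References

[1] F. Etezadi, A. Khisti, and M. Trott, "Zero-delay sequential transmission of Markov sources over burst erasure channels," *IEEE Trans. Inform. Theory*, vol. 60, 2014; arXiv:1410.2326.

[2] F. Etezadi, A. Khisti, and M. Trott, "Sequential coding of Markov sources over burst erasure channels," arXiv:1202.5259, 2012.

[3] F. Etezadi, A. Khisti, and J. Chen, "A truncated prediction framework for streaming over erasure channels," *IEEE Trans. Inform. Theory*, vol. 63, no. 11, 2017.

[4] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inform. Theory*, vol. 19, pp. 471–480, 1973.

[5] T. M. Cover, "A proof of the data compression theorem of Slepian and Wolf for ergodic sources," *IEEE Trans. Inform. Theory*, vol. 21, pp. 226–228, 1975.

[6] C. Chang, S. Draper, and A. Sahai, "Lossless coding for distributed streaming sources," arXiv:cs/0610144, 2006.

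[7] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Automat. Control*, vol. 49, no. 7, 2004.

[8] E. Martinian, "Dynamic information and constraints in source and channel coding," Ph.D. dissertation, MIT, 2004.

[9] M. N. Krishnan, M. Vajha, V. Ramkumar, and P. V. Kumar, "Explicit information-debt-optimal streaming codes with small memory," arXiv:2305.06303, 2023.

[10] T. M. Cover and J. A. Thomas, *Elements of Information Theory*. Wiley, 1991.

[11] W. H. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inform. Theory*, vol. 37, pp. 269–275, 1991.

[12] B. Rimoldi, "Successive refinement of information: Characterization of the achievable rates," *IEEE Trans. Inform. Theory*, vol. 40, pp. 253–259, 1994.

[13] E. Martinian and C.-E. W. Sundberg, "Burst erasure correction codes with low decoding delay," *IEEE Trans. Inform. Theory*, vol. 50, no. 10, 2004.
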